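# Near-Optimal $\mathcal H_2$ Model Reduction of Systems with Random Outputs Using Few Transfer Function Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cost of $\mathcal H_2$-optimal model reduction is commonly measured in evaluations of the full order transfer function. We determine, up to logarithmic factors, how many evaluations are needed to come close to the *globally* optimal model of order $r$ when the state matrix has a well-conditioned eigenvector basis, the input vector is arbitrary, and the output vector is Gaussian. The answer is $\min\{\kappa r,\sqrt{r/\zeta}\}$. Here $\zeta$ is the smallest damping ratio, and $\kappa$ bounds the variation in damping among modes of comparable natural frequency. For constant modal damping or underdamped Rayleigh damping, the count is thus nearly linear in $r$, polylogarithmic in the stability margin, and independent of the full order. The upper bound comes from an adaptive, localized form of the projected least squares problem of Hokanson and Magruder. With high probability and in exact arithmetic, it reproduces the squared $\mathcal H_2$ error of all order-$r$ models at once, up to a common constant and prescribed relative and additive tolerances. The lower bound uses complex systems and $r$ up to nearly $1/\zeta$, and covers all adaptive randomized algorithms. The assumption on the output cannot be dropped: for worst-case outputs, $r\ge2$, and small $\zeta$, order $\zeta^{-1+1/r}$ evaluations are necessary even when $\kappa=1$.

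## 1. Introduction

For a large linear dynamical system, most of the work in building a reduced order model (ROM) goes into evaluating the transfer function of the full order model,
$$H(z)=\mathbf c^*(z\mathbf I-\mathbf A)^{-1}\mathbf b,\qquad \mathbf A\in\mathbb F^{n\times n},\quad \mathbf b,\mathbf c\in\mathbb F^n,\quad \mathbb F\in\{\mathbb R,\mathbb C\}.$$
When $\mathbf A$ is stable, $H$ lies in the Hardy space $\mathcal H_2$ of the right half plane, whose norm is given by $\|F\|^2=\frac1{2\pi}\int|F(\mathrm i\omega)|^2\,d\omega$. Let $\mathcal R_r$ denote the stable, strictly proper, complex rational functions of degree at most $r$. The optimal error is
$$e_r(H)=\inf_{R\in\mathcal R_r}\|H-R\|.$$

Hokanson and Magruder [13] replace this problem by a sequence of projected problems that involve only values of $H$. On oscillatory examples they obtain good models from far fewer evaluations than the Iterative Rational Krylov Algorithm (IRKA) uses. Their theory shows that, if the iteration converges suitably, its limit is stationary. It bounds neither the number of evaluations nor the gap to $e_r(H)$.

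Here we ask how many evaluations are needed to come close to $e_r(H)$. The difficulty is light damping. With damping ratio $\zeta$, one octave has room for about $1/\zeta$ separate resonances, and the algorithm does not know which of them matter.

### 1.1. Space of Full Order Models

Let $0<\delta\le\frac12$, $0<\zeta\le1$, and $\kappa,\chi\ge1$. We consider diagonalizable matrices $\mathbf A=\mathbf V\operatorname{diag}(\lambda_j)\mathbf V^{-1}$ of any order whose eigenvalues $\lambda_j=-d_j+\mathrm i\omega_j$ satisfy
$$|\lambda_j|\le1,\qquad d_j\ge\max\{\delta,\zeta|\lambda_j|\},\qquad d_j\le\kappa d_{j'}\ \text{ whenever }\ \tfrac14\le|\lambda_j/\lambda_{j'}|\le4,\tag{1.1}$$
and whose eigenvectors satisfy
$$\|\mathbf V\|_2\|\mathbf V^{-1}\|_2\le\chi.\tag{1.2}$$
If $\mathbb F=\mathbb R$, the columns of $\mathbf V$ belonging to nonreal eigenvalues are taken in conjugate pairs.

The condition $|\lambda_j|\le1$ fixes the unit of time. No separation of the eigenvalues is assumed. A constant modal damping ratio gives $\kappa=4$, and underdamped Rayleigh damping gives $\kappa=16$. In both cases one may take $\chi=\sqrt3$ in energy coordinates if all damping ratios are at most $\frac12$.

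Throughout, $C$ and $c$ are positive absolute constants that may change from line to line.

### 1.2. Main Results

**Theorem 1.1.** *Let $\mathbf A$ satisfy (1.1) and (1.2), let $\mathbf b$ be arbitrary, and let $\mathbf c$ be a standard Gaussian vector in $\mathbb F^n$. Let $r\ge1$, let $\varepsilon,\eta,p\in(0,\frac12]$, and set $L=\log\frac{r\chi}{\delta\varepsilon\eta p}$. Given these parameters and the bounds in (1.1) and (1.2), the deterministic Algorithm 1 uses*
$$N\le \frac{C\chi^6L^{10}}{(\varepsilon p)^4}\,\min\Big\{\kappa r,\ \sqrt{r/\zeta}\Big\}\tag{1.3}$$
*evaluations of $H$ in the right half plane and returns an objective function $\Phi$. With probability at least $1-p$, there is a number $\Phi_0$ such that*
$$\big|\Phi(R)+\Phi_0-\|H-R\|^2\big|\le\varepsilon\|H-R\|^2+\eta^2\|H\|^2\qquad\text{for all }R\in\mathcal R_r.\tag{1.4}$$
*On this event, any minimizer $\widehat H_r$ of $\Phi$ over any subset $\mathcal C\subseteq\mathcal R_r$ satisfies*
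$$\|H-\widehat H_r\|\le(1+2\varepsilon)\inf_{R\in\mathcal C}\|H-R\|+2\eta\|H\|.\tag{1.5}$$

The competing models may have any stable poles, including repeated ones. The set $\mathcal C$ can be all of $\mathcal R_r$, the real models, or a structured family. The additive tolerance $\eta$ enters the cost only through $L$.

For the converse we allow an algorithm to know $\mathbf A$, to use randomness, and to evaluate $H$ at up to $N$ adaptively chosen points outside the spectrum of $\mathbf A$. It may return any $\widehat H\in\mathcal H_2$, and it *succeeds* if
$$\|H-\widehat H\|\le2e_r(H)+10^{-4}\|H\|.$$

**Theorem 1.2.**

*(a) Let $\kappa\ge1$, $0<\zeta\le\frac12$, and $1\le r\le c/(\zeta\log^2(1/\zeta))$. There is a complex diagonal $\mathbf A$ satisfying (1.1) with $\delta=\zeta$ for which the following holds. Any algorithm that, for every $\mathbf b$ and Gaussian $\mathbf c$, succeeds with probability at least $\frac12$ has*
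$$N\ge c\min\Big\{\kappa r,\ \frac{\sqrt{r/\zeta}}{\log(1/\zeta)}\Big\}.$$

*(b) Let $r\ge2$, and let $\zeta$ be sufficiently small depending on $r$. There is a complex diagonal $\mathbf A$ satisfying (1.1) with $\delta=\zeta$ and $\kappa=1$ for which the following holds. Any algorithm that, for every $\mathbf b$ and every $\mathbf c$, succeeds with probability at least $\frac12$ has $N\ge c\,\zeta^{-1+1/r}$.*

For fixed $\chi,\varepsilon,\eta,p$, part (a) matches (1.3) up to a power of $\log(1/\zeta)$. Part (b) shows that randomness in the algorithm cannot substitute for randomness in $\mathbf c$.

### 1.3. Advantages and Limitations

Theorem 1.1 is nonasymptotic, needs no initial guess or derivatives, and compares against the global optimum. With bounded $\kappa$, it replaces the factor $1/\zeta$ of a frequency sweep by $r$ times logarithms. With no restriction on $\kappa$, it still gives $\sqrt{r/\zeta}$ times logarithms.

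These results count evaluations in exact arithmetic. Minimizing $\Phi$ needs no further evaluations, but it is a nonconvex problem whose cost we do not bound. The constants and the powers of $L,\chi,\varepsilon,p$ are not optimized, and we make no claim about practical performance. Theorem 1.2 does not cover algorithms that also see state vectors.

## 2. Local Properties of the $\mathcal H_2$ Norm

We begin by splitting the $\mathcal H_2$ norm into local pieces, each of which can be computed from a few evaluations.

### 2.1. Local Energy

An *interval* always means a dyadic interval $I=[th,(t+1)h)$, where $t\in\mathbb Z$ and the length $h=|I|$ is an integer power of two. Its midpoint is $y_I$. The boxes
$$Q_I=\{x+\mathrm iy:\ |I|/2<x\le|I|,\ y\in I\}$$
tile the right half plane. Fix an integer $m\ge4$ and define
$$\|F\|_I^2=\gamma_m\iint_{Q_I}\Big|\frac{F^{(m)}(x+\mathrm iy)}{m!}\Big|^2x^{2m-1}\,dx\,dy,\qquad \gamma_m=\frac{4^m(m!)^2}{2\pi(2m-1)!}\le m^2.$$
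If $F$ is the Laplace transform of $f$, then $\int|F^{(m)}(x+\mathrm iy)|^2dy=2\pi\int_0^\infty t^{2m}e^{-2xt}|f(t)|^2dt$. Integrating in $x$ gives the classical Littlewood–Paley identity
$$\|F\|^2=\sum_I\|F\|_I^2.\tag{2.1}$$
For a collection $\mathcal A$ of intervals we write $\|F\|_{\mathcal A}^2=\sum_{I\in\mathcal A}\|F\|_I^2$, with associated sesquilinear form $\langle\cdot,\cdot\rangle_{\mathcal A}$.

### 2.2. Energy of a Single Mode

We say that $I$ and $\lambda$ are *near* each other if $|\lambda-\mathrm iy_I|\le4|I|$ and $|I|\le2^m$. A point is near at most nine intervals of each length.

**Lemma 2.1.** *Let $\lambda=-d+\mathrm i\omega$ with $0<d\le1$, and let $v(z)=(z-\lambda)^{-1}$, so that $\|v\|^2=1/(2d)$.*

*(a) For each length $h$, $\ \sum_{|I|=h}\|v\|_I^2\le m/h$.*

*(b) If $\omega\in I$ and $|I|\ge md$, then $\|v\|_I^2\ge cm/|I|$.*

*(c) The sum of $\|v\|_I^2$ over intervals not near $\lambda$ is at most $Cm2^{-m}\|v\|^2$.*

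*Proof.* The integrand is $\gamma_mx^{2m-1}|z-\lambda|^{-2m-2}$. Substitute $y-\omega=(x+d)u$. The resulting measure is the product of
$$m\,x^{2m-1}(x+d)^{-2m-1}\,dx$$
and a multiple of $(1+u^2)^{-m-1}du$. The first factor has total mass $1/(2d)$, so by (2.1) the second is a probability measure. Part (a) follows from $\int_{h/2}^hmx^{-2}dx=m/h$.

In (b), on $Q_I$ we have $(x/(x+d))^{2m+1}\ge(1+2/m)^{-2m-1}\ge e^{-5}$. Also $x+d\le2|I|$, so the range of $u$ contains $(0,\frac14)$ or $(-\frac14,0)$. The probability of either set is at least its value for $m=0$.

For (c), suppose $|\lambda-\mathrm iy_I|>4|I|$. Then $|z-\lambda|^2\ge x^2+|\lambda-\mathrm iy|^2\ge10x^2$ on $Q_I$. The integrand there is at most $m^210^{1-m}x|z-\lambda|^{-4}$, and the integral of $x|z-\lambda|^{-4}$ over the half plane is $\frac\pi2\|v\|^2$. By (a), intervals longer than $2^m$ contribute at most $m2^{-m}\le2m2^{-m}\|v\|^2$. ∎

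### 2.3. Sparsity of Reduced Order Models

A model of order $r$ has appreciable energy in only $O(r)$ boxes of each size. This is an elementary relative of Pekarskii's inequalities for rational functions [17].

**Lemma 2.2.** *Let $R\in\mathcal R_r$. For each length $h$, all but at most $Cr$ intervals of length $h$ satisfy $\|R\|_I^2\le Cm^216^{-m}\|R\|^2$. The exceptional intervals depend only on the denominator of $R$.*

*Proof.* Let $\xi_t$ be the roots of the denominator, with multiplicity, and put $a_t=-\operatorname{Re}\xi_t$ and $\Theta(z)=\prod_t(z+\bar\xi_t)/(z-\xi_t)$. The function $R/\Theta$ belongs to the Hardy space of the left half plane and has norm $\|R\|$. The reproducing kernel bound in each half plane gives
$$|R(z)|\le\frac{\max\{1,|\Theta(z)|\}}{\sqrt{2|\operatorname{Re}z|}}\,\|R\|.\tag{2.2}$$

Call $I$ exceptional if some $\xi_t$ lies within $12h$ of $\mathrm iy_I$, or if $\sum_tha_t|\xi_t-\mathrm iy_I|^{-2}>1$. At most $25r$ intervals are of the first kind. Comparison with an integral gives
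$$\sum_{|I|=h}\min\{1,\ ha_t|\xi_t-\mathrm iy_I|^{-2}\}\le1+\pi,$$
so at most $(1+\pi)r$ are of the second kind.

Suppose $I$ is not exceptional, $|z-\mathrm iy_I|\le6h$, and $\operatorname{Re}z<0$. Then $|z-\xi_t|\ge\frac12|\xi_t-\mathrm iy_I|$, so
$$|\Theta(z)|^2=\prod_t\Big(1+\frac{4|\operatorname{Re}z|\,a_t}{|z-\xi_t|^2}\Big)\le e^{96}.$$
A circle of radius $4h$ centered in $Q_I$ stays within $6h$ of $\mathrm iy_I$. By (2.2), the mean of $|R|$ on this circle is at most $Ch^{-1/2}\|R\|$. Cauchy's formula gives $|R^{(m)}|/m!\le C(4h)^{-m}h^{-1/2}\|R\|$ on $Q_I$, and integration completes the proof. ∎

### 2.4. Evaluating the Local Energy

For a finite set $\boldsymbol\mu$ in the right half plane, let $P(\boldsymbol\mu)$ be the orthogonal projector onto the span of the kernels $(z+\bar\mu)^{-1}$, $\mu\in\boldsymbol\mu$. This is the projector of [13]. The function $P(\boldsymbol\mu)F$ interpolates $F$ on $\boldsymbol\mu$ and is determined by those values.

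**Lemma 2.3.** *There is an absolute integer $C_2$ such that, if $\boldsymbol\mu$ contains $C_2m$ points of $Q_I$, then $\|F-P(\boldsymbol\mu)F\|_I^2\le8^{-m}\|F\|^2$ for all $F\in\mathcal H_2$.*

*Proof.* The difference $E=F-P(\boldsymbol\mu)F$ has norm at most $\|F\|$ and is divisible by the Blaschke product of these points. Let $h=|I|$. Within distance $h/4$ of $Q_I$, each Blaschke factor has modulus at most $1-c$, and therefore $|E|^2\le(1-c)^{2C_2m}(2/h)\|F\|^2$. Cauchy's formula on circles of radius $h/4$ gives $\|E\|_I^2\le m^216^m(1-c)^{2C_2m}\|F\|^2$. Take $C_2$ large. ∎

For each $I$ we fix a set $\boldsymbol\mu_I$ of $C_2m$ points in $Q_I$.

## 3. Existing Algorithms

### 3.1. Interpolatory Iterations

IRKA [12] and its transfer function variant [2] seek stationary points of the $\mathcal H_2$ error. The methods of [6, 13, 16] reduce the cost by reusing information from earlier iterations. Their optimality guarantees are local. Quadrature-based vector fitting [10] discretizes the norm in advance, so its accuracy depends on how well the nodes resolve the resonances.

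### 3.2. Greedy Sampling

Greedy reduced basis methods come with convergence rates comparable to Kolmogorov widths [4], and they have been applied in the frequency domain [3]. They require state vectors and residuals. Greedy Loewner methods [8, 18] use only values of $H$. Pradovera [18] asks how many samples are necessary and develops error indicators, while setting aside information-theoretic optimality. We know of no earlier bound of the form (1.3) for a method that uses only values of $H$.

### 3.3. Sparse Recovery

Our search follows the idea of Goldreich and Levin [11] and Kushilevitz and Mansour [15], who locate large Fourier coefficients by subdividing groups with large energy. Subdivision guided by a random vector is also used in contour integral eigensolvers [14]. Continuous sparse Fourier methods [5, 7] recover signals with off-grid frequencies, and [5] does so through sparsity in a fixed basis, as we do in Lemma 2.2. The guarantee (1.4) is modeled on projection-cost preserving sketches [9].

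The Fourier methods sample in time, where a resonance is spread out, and they handle worst-case signals. We sample in frequency, where a resonance is concentrated. Theorem 1.2(b) shows that worst-case guarantees then have polynomial cost.

## 4. Outer Loop: Searching for Resonances

By Lemma 2.1, a mode with energy $w$ and damping $d$ leaves energy of order $mdw/h$ in the box of size $h\ge md$ at its frequency. Modes with comparable damping are attenuated by comparable factors, and random residues make cancellation between them unlikely. Ranking large boxes by their energy therefore indicates which ones lie over important resonances.

A spread $\kappa$ in damping distorts this ranking by a factor of $\kappa$, which suggests retaining about $\kappa r$ candidates. At unit frequency and scale $h$, however, the distortion is at most about $h/\zeta$, and there are only $1/h$ candidates. Balancing $rh/\zeta$ against $1/h$ gives $\sqrt{r/\zeta}$.

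### 4.1. Selecting Interpolation Points

With sufficiently large absolute constants $C_0$ and $C_1$, set
$$m=\lceil C_0L\rceil,\qquad \Gamma=\frac{C_1\chi^6m^6}{(\varepsilon p)^4},\qquad K=\Big\lceil\Gamma\min\big\{\kappa r,\sqrt{r/\zeta}\big\}\Big\rceil.\tag{4.1}$$
We use three kinds of intervals.

- An interval is *central* if $\delta\le|I|\le2^m$ and $|y_I|\le32|I|$.
- A *band* is an interval $[\Omega,2\Omega)$ or $[-2\Omega,-\Omega)$ with $\Omega$ a power of two in $[\delta,1]$.
- A *search interval* is a subinterval of a band with length in $[\delta,\Omega/16]$.

**Algorithm 1** (Localized projected least squares).

1. Mark every central interval as visited.
2. For each band, start with the list of its 16 subintervals of length $\Omega/16$. While the listed intervals have length at least $\delta$:
   - mark each listed $I$ as visited, evaluate $H$ on $\boldsymbol\mu_I$, and compute the score $\|P(\boldsymbol\mu_I)H\|_I$;
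   - keep the $K$ intervals with the highest scores, breaking ties by position, or keep all of them if there are at most $K$;
   - replace the list by the halves of the kept intervals.
3. Let $\mathcal S$ consist of all $J$ for which some visited $I$ satisfies $|I|/(8m)\le|J|\le|I|$ and $|y_J-y_I|\le5|I|$. Evaluate $H$ on $\boldsymbol\mu=\bigcup_{J\in\mathcal S}\boldsymbol\mu_J$.
4. Return the objective
$$\Phi(R)=\|P(\boldsymbol\mu)H-R\|_{\mathcal S}^2+\|R\|_{\mathcal S^c}^2.\tag{4.2}$$

### 4.2. Number of Evaluations

There are $O(L)$ bands, each with $O(L)$ levels, so at most $C(m+KL^2)$ intervals are visited. Each contributes at most $Cm$ intervals to $\mathcal S$, and each of those costs $C_2m$ evaluations. Hence $N\le CKL^4$, which is (1.3).

There are at most $8/\delta$ search intervals in all. Thus $|\mathcal S|\le Cm(m+1/\delta)\le2^m$ for large $C_0$, and Lemma 2.3 gives
$$\|H-P(\boldsymbol\mu)H\|_{\mathcal S}\le2^{-m}\|H\|.\tag{4.3}$$

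### 4.3. The Unexplored Boxes

The boxes outside $\mathcal S$ may carry most of the energy of $H$. The next theorem shows that no model of order $r$ can make much use of that energy.

**Theorem 4.1.** *Under the hypotheses of Theorem 1.1, put $\alpha=2^{-m/10}\|H\|$. With probability at least $1-p$, every $R\in\mathcal R_r$ admits a collection $\mathcal A$ of intervals such that*
$$\|H\|_{\mathcal A\setminus\mathcal S}\le\tfrac\varepsilon8\,e_r(H)+\alpha,\qquad |\langle H,R\rangle_{\mathcal S^c\setminus\mathcal A}|\le\alpha\|R\|.$$

We prove this in Appendix A.

## 5. Inner Loop: Fitting a Reduced Order Model

The first term of (4.2) is a localized version of the projected mismatch in [13]. The second equals $\|R\|^2-\|R\|_{\mathcal S}^2$ and penalizes energy that $R$ places in unexplored boxes.

If $G\in\mathcal H_2$ represents the functional $F\mapsto\langle P(\boldsymbol\mu)H,F\rangle_{\mathcal S}$, then $\Phi(R)$ differs from $\|G-R\|^2$ by a constant. The inner loop is therefore an ordinary $\mathcal H_2$ approximation problem for a known function.

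### 5.1. Proof of Theorem 1.1

Take $\Phi_0=\|H\|_{\mathcal S^c}^2$. By (2.1),
$$\|H-R\|^2-\Phi_0-\Phi(R)=\Big(\|H-R\|_{\mathcal S}^2-\|P(\boldsymbol\mu)H-R\|_{\mathcal S}^2\Big)-2\operatorname{Re}\langle H,R\rangle_{\mathcal S^c}.$$
Write $x=\|H-R\|\ge e_r(H)$. By (4.3), the term in parentheses has modulus at most $\alpha(2x+\alpha)$.

Take $\mathcal A$ from Theorem 4.1 and put $g=\|H\|_{\mathcal A\setminus\mathcal S}\le\varepsilon x/8+\alpha$. Since $\|R\|_{\mathcal A\setminus\mathcal S}\le x+g$,
$$|\langle H,R\rangle_{\mathcal S^c}|\le g(x+g)+\alpha(x+\|H\|).$$
The total error is at most
$$\tfrac\varepsilon2x^2+6\alpha x+5\alpha^2+2\alpha\|H\|\le\varepsilon x^2+\big(\tfrac{18}\varepsilon+5\big)\alpha^2+2\alpha\|H\|.$$
For large $C_0$, the last two terms sum to at most $\eta^2\|H\|^2$. This proves (1.4).

If $\Phi(\widehat H_r)\le\Phi(R)$, then (1.4) gives
$$(1-\varepsilon)\|H-\widehat H_r\|^2\le(1+\varepsilon)\|H-R\|^2+2\eta^2\|H\|^2.$$
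Since $\varepsilon\le\frac12$, this implies (1.5). ∎

### 5.2. Other Outputs

The argument also covers several inputs and outputs. At a higher cost in $r$, it covers mechanical systems observed through displacements alone, where each mode carries one real random coefficient.

**Proposition 5.1.**

*(a) Theorem 1.1 holds for $H(z)=\mathbf C(z\mathbf I-\mathbf A)^{-1}\mathbf B$ with $\mathbf B$ arbitrary and $\mathbf C$ a standard Gaussian matrix. Here an evaluation returns the whole matrix $H(\mu)$, the $\mathcal H_2$ norm uses the Frobenius norm, and $r$ bounds the McMillan degree.*

*(b) Let $H(z)=\sum_jg_ja_j/(z^2+2\zeta_j\Omega_jz+\Omega_j^2)$, where $a_j\in\mathbb R$, $\Omega_j>0$, $0<\zeta_j\le\frac12$, the poles satisfy (1.1), and the $g_j$ are independent real standard Gaussians. With $\chi=2$ and a larger $K$, conclusions (1.4) and (1.5) hold with probability at least $1-p$, using*
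$$N\le C\varepsilon^{-6}p^{-9}L^{14}\min\{\kappa r^2,\ r/\sqrt\zeta\}.$$

The proof is in Appendix A.3. We do not know whether the dependence on $r$ in (b) is sharp.

## 6. Lower Bounds

The evaluations are exact, so we cannot conceal resonances with measurement noise. We use a weak background of other modes instead.

### 6.1. A Random Instance

Let $\beta=10^{-4}$. For an integer $q$ and a damping $\Delta>0$, define sites and a radius by
$$z_j=-\Delta+\mathrm iy_j,\qquad y_j=\frac{q+j}{4q}\quad(1\le j\le q),\qquad \varrho=\frac1{q\log(2q)}.$$
For $F=\sum_t\rho_t/(z-\lambda_t)$, write $F\{\varphi\}=\sum_t\rho_t\varphi(\lambda_t)$. In particular, $F(\mu)=F\{\varphi\}$ for $\varphi(z)=(\mu-z)^{-1}$.

Let $\ell\ge1$, and let $u_1,\dots,u_q\in\mathcal H_2$ be rational functions of degree at most $r/\ell$ with simple poles. We require that the poles of $u_j$ lie within $\varrho$ of $z_j$ and that the Gram matrix of the $u_j$ be within $\beta$ of the identity in the spectral norm. We also require, for some $\vartheta>0$,
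$$|u_j\{\varphi\}|\le\vartheta\sqrt{2\Delta}\max_{|z-z_j|\le\varrho}|\varphi(z)|\tag{6.1}$$
for every $\varphi$ analytic on this closed disk. The instance is
$$H=Z+\frac1{\sqrt\ell}\sum_{k=1}^\ell\xi_ku_{j_k},\qquad Z=\beta\sqrt{\frac{2\Delta}q}\sum_{j=1}^q\frac{g_j}{z-z_j}.\tag{6.2}$$
Here the $g_j$ and $\xi_k$ are standard complex Gaussians, the $j_k$ are uniform on $\{1,\dots,q\}$, and all are independent. Thus $e_r(H)\le\|Z\|$ and $\mathbb E\|Z\|^2=\beta^2$.

### 6.2. Most Sites Remain Hidden

Let $\mu_1,\dots,\mu_N$, with $N\le q$, be distinct points that avoid the sites and the poles of the $u_j$. Apply Gram–Schmidt to the functions $(\mu_t-z)^{-1}$ in the norm $(q^{-1}\sum_j|\varphi(z_j)|^2)^{1/2}$, and call the result $\varphi_1,\dots,\varphi_N$.

**Lemma 6.1.** *If $N\le cq$, then $\sum_t|u_j\{\varphi_t\}|^2\le C\vartheta^2\Delta N$ for all but at most $\beta q$ indices $j$.*

*Proof.* Put $A_j=\sum_t|\varphi_t(z_j)|^2$ and $B_j=\sum_t|u_j\{\varphi_t\}|^2$. The $A_j$ have mean $N$, so at most $\beta q/2$ of them exceed $2N/\beta$.

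Let $f$ be a combination of the $\varphi_t$ with independent standard complex Gaussian coefficients. Almost surely it is nonzero and has at most $2N$ finite zeros and poles, counted with multiplicity. Call $j$ *regular* if $\sum_a2\varrho/|z_j-a|<1$, where $a$ runs over these zeros and poles. For any $a$,
$$\sum_j\min\{1,\ 2\varrho/|z_j-a|\}\le2+Cq\varrho\log(2q)\le C.$$
So at most $CN$ indices are irregular. For regular $j$, factoring $f$ shows that $|f(z)|\le e|f(z_j)|$ on $|z-z_j|\le\varrho$. By (6.1),
$$|u_j\{f\}|^2\le2e^2\vartheta^2\Delta|f(z_j)|^2.$$

The variables $u_j\{f\}$ and $f(z_j)$ are complex Gaussians with variances $B_j$ and $A_j$. With probability at least $\frac12$, both $|u_j\{f\}|^2\ge B_j/4$ and $|f(z_j)|^2\le4A_j$. Hence an index with $B_j>32e^2\vartheta^2\Delta A_j$ is irregular with probability at least $\frac12$. There are at most $2CN\le\beta q/2$ such indices. ∎

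**Lemma 6.2.** *If $\ell\le\beta q$ and $N\le c\min\{q,\ell/\vartheta^2\}$, then every algorithm succeeds on (6.2) with probability less than $\frac12$.*

*Proof.* We may assume that exactly $N$ distinct points are evaluated. Let $U:\mathbb C^q\to\mathcal H_2$ have columns $u_j$, and write $H=Z+U\mathbf x$, where $\mathbf x$ has at most $\ell$ nonzero entries. From the output $\widehat H$, form $\widehat{\mathbf x}=U^*\widehat H$, and let $\mathcal L$ index its $\ell$ largest entries in modulus. We first show that
$$\mathbb P(j_k\in\mathcal L)\le4\beta\quad\text{for each }k.\tag{6.3}$$

Let $\mathbb P_0$ be the law of the experiment in which the $k$th summand is omitted from $H$. Under $\mathbb P_0$, the pair $(j_k,\xi_k)$ is independent of the run of the algorithm, so $\mathbb P_0(j_k\in\mathcal L)=\ell/q\le\beta$.

Observing the values $H(\mu_t)$ in sequence is equivalent to observing $Y_t=H\{\varphi_t\}/(\beta\sqrt{2\Delta})$. The contribution of $Z$ to $Y_t$ is the coordinate of $(g_j)$ along a unit vector that is determined by the past and is orthogonal to the earlier ones. Condition on the algorithm's random choices, on all indices and coefficients of the $\ell$ summands, and on the past. Then $Y_t$ is complex Gaussian with variance one under both laws, and the means differ by
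$$a_t=\frac{\xi_k\,u_{j_k}\{\varphi_t\}}{\beta\sqrt{2\Delta\ell}}.$$
Let $E$ be the event $\sum_t|a_t|^2>\beta^2$. By Lemma 6.1, independence, and Markov's inequality,
$$\mathbb P_0(E)\le\beta+C\vartheta^2N/(\beta^4\ell)\le2\beta.$$

Let $\mathbb P'$ be the law obtained by setting the shifts to zero from the first step at which their cumulative squared modulus would exceed $\beta^2$. It agrees with $\mathbb P$ on the complement of $E$. By the chain rule, its relative entropy with respect to $\mathbb P_0$ is at most $\beta^2$. Pinsker's inequality gives
$$\mathbb P(j_k\in\mathcal L)\le\mathbb P'(\{j_k\in\mathcal L\}\cup E)\le\mathbb P_0(\{j_k\in\mathcal L\}\cup E)+\beta\le4\beta,$$
which is (6.3).

Call $k$ *missed* if $j_k\notin\mathcal L$, no other summand has the same site, and $|\xi_k|^2\ge1/100$. Each $k$ is missed with probability at least $1-5\beta-1/100\ge49/50$. So with probability at least $24/25$, at least half are missed, and then $\|\mathbf x_{\mathcal L^c}\|_2^2\ge1/200$.

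With probability at least $7/8$, we also have $\|\mathbf x\|_2\le4$ and $\|Z\|\le4\beta$. If the algorithm succeeds on this event, then, since $\|U\|\le2$,
$$\|\widehat H-U\mathbf x\|\le3\|Z\|+\beta\|H\|\le21\beta,\qquad\|\widehat{\mathbf x}-\mathbf x\|_2\le46\beta.$$
The restriction $\widehat{\mathbf x}_{\mathcal L}$ is a best $\ell$-sparse approximation to $\widehat{\mathbf x}$. Therefore
$$\|\mathbf x_{\mathcal L^c}\|_2\le\|\mathbf x-\widehat{\mathbf x}_{\mathcal L}\|_2\le92\beta<200^{-1/2}.$$
The probability of success is thus at most $1/25+1/8$. ∎

### 6.3. Proof of Theorem 1.2

*(a)* For a small absolute constant $c_3$, set
$$\kappa'=\min\Big\{\kappa,\ \frac{c_3}{\sqrt{r\zeta}\,\log(1/\zeta)}\Big\}.$$
The restriction on $r$ ensures that $\kappa'\ge1$. Take
$$\ell=r,\qquad q=\lceil r\kappa'/\beta\rceil,\qquad\Delta=\kappa'\zeta,\qquad u_j(z)=\frac{\sqrt{2\zeta}}{z+\zeta-\mathrm iy_j}.$$
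For small $c_3$ we have $2q\le1/\zeta$, and hence $\Delta/\varrho\le2c_3^2/(\beta\log(1/\zeta))$ is as small as we wish. Thus (6.1) holds with $\vartheta^2=1/\kappa'$. The off-diagonal Gram entries have modulus at most $8q\zeta/|j-j'|$, so their row sums are at most $C\zeta/\varrho\le\beta$.

Let $\mathbf A$ be diagonal with the $2q$ entries $z_j$ and $-\zeta+\mathrm iy_j$. It satisfies (1.1). Given the $j_k$, the function (6.2) has the law of $\mathbf c^*(z\mathbf I-\mathbf A)^{-1}\mathbf b$ for a fixed $\mathbf b$ and standard Gaussian $\mathbf c$. An algorithm as in the theorem therefore succeeds on (6.2) with probability at least $\frac12$. Lemma 6.2 gives $N\ge cr\kappa'$.

*(b)* Take $\ell=1$, $\Delta=\zeta$, $q=\lceil\zeta^{-1+1/r}\rceil$, and
$$u_j(z)=c_r\sqrt\zeta\,\sum_{t=0}^{r-1}(-1)^t\binom{r-1}t\frac1{z-z_j-\mathrm it\zeta}.$$
By scaling, the constant $c_r$ that makes $\|u_j\|=1$ depends only on $r$. As $\zeta\to0$, we have $\zeta/\varrho\le C\zeta^{1/r}\log(1/\zeta)\to0$. The poles of $u_j$ are then within $\varrho/2$ of $z_j$, and the off-diagonal Gram row sums are at most $C_r\zeta/\varrho\le\beta$.

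The quantity $u_j\{\varphi\}$ is $c_r\sqrt\zeta$ times a finite difference of order $r-1$ with step $\mathrm i\zeta$. Cauchy's estimate gives (6.1) with $\vartheta=C_r(\zeta/\varrho)^{r-1}$. Therefore
$$q\vartheta^2\le C_r\zeta^{1-1/r}\log^{2r-2}(1/\zeta)\le1$$
for small $\zeta$. Let $\mathbf A$ be diagonal with entries $z_j+\mathrm it\zeta$. Every realization of (6.2) is a transfer function with this state matrix, so Lemma 6.2 gives $N\ge cq$. ∎

## 7. Conclusion

For systems with well-conditioned eigenvectors and Gaussian outputs, near-global $\mathcal H_2$ optimality costs $\min\{\kappa r,\sqrt{r/\zeta}\}$ evaluations up to logarithms, and this count is sharp in the range of Theorem 1.2(a). In this setting, light damping alone adds only logarithmic factors. Polynomial costs arise from unequal damping or from coordinated cancellation among residues. Whether the pole-based update of [13] achieves a comparable bound remains open.

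## Appendix A.

We prove Theorem 4.1 and then Proposition 5.1. Put $\widetilde{\mathbf b}=\mathbf V^{-1}\mathbf b$ and write
$$H=\sum_j\rho_jv_j,\qquad v_j=(z-\lambda_j)^{-1},\qquad\rho_j=(\mathbf c^*\mathbf V)_j\widetilde b_j,\qquad\sigma_j=\|\mathbf V\|_2|\widetilde b_j|.$$

### A.1. Two Lemmas

**Lemma A.1.** *Let $f_j$ be fixed vectors in a complex Hilbert space, and put $F=\sum_j\rho_jf_j$ and $W=\sum_j\sigma_j^2\|f_j\|^2>0$. For $t>0$:*

*(a) $\chi^{-2}W\le\mathbb E\|F\|^2\le W$.*

*(b) $\mathbb P(\|F\|^2>tW)\le2e^{-t/4}$ and $\mathbb P(\|F\|^2\le tW)\le2\chi\sqrt t$.*

*(c) If the $\omega_j$ with $f_j\ne0$ are all positive or all negative, then $\mathbb P(\|F\|^2\le tW)\le e\chi^2t$.*

*Proof.* For scalars $a_j$, we have $\mathbb E|\sum_j\rho_ja_j|^2=\|\mathbf V(\widetilde b_ja_j)_j\|_2^2$. Summing over orthonormal coordinates gives (a).

The variable $\|F\|^2$ has the law of $\sum_i\alpha_ig_i^2$, where the $g_i$ are independent real standard Gaussians and $\bar\alpha=\sum_i\alpha_i=\mathbb E\|F\|^2$. Thus
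$$\mathbb Ee^{\|F\|^2/(4\bar\alpha)}\le\sqrt2,\qquad\mathbb Ee^{-\|F\|^2/u}=\prod_i(1+2\alpha_i/u)^{-1/2}\le\sqrt{u/(2\bar\alpha)}.$$
Markov's inequality gives (b).

For (c), let $(a_j)$ be supported on the indices in question. Then
$$\operatorname{Var}\Big(\operatorname{Re}\sum_j\rho_ja_j\Big)\ge\frac1{2\chi^2}\sum_j\sigma_j^2|a_j|^2.$$
For $\mathbb F=\mathbb C$ this follows from circular symmetry. For $\mathbb F=\mathbb R$, the real part is $\mathbf c^{\mathsf T}\mathbf V\mathbf a'$, where $\mathbf a'$ has the entries $\widetilde b_ja_j/2$ and their conjugates in disjoint, paired positions.

These residues therefore have the law of $(\sigma_jg_j/\chi)_j$, with independent standard complex $g_j$, plus an independent Gaussian vector. Anderson's inequality [1] states that translating a symmetric convex set cannot increase its centered Gaussian measure. So it suffices to treat $F'=\sum_j\sigma_jg_jf_j/\chi$. Now $\|F'\|^2$ has the law of $\sum_i\alpha_i|g_i|^2$ with $\sum_i\alpha_i=W/\chi^2$, and
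$$\mathbb P(\|F'\|^2\le u)\le e\prod_i(1+\alpha_i/u)^{-1}\le e\chi^2u/W.\qquad∎$$

The *home* of mode $j$ is the interval $I_j$ with $\omega_j\in I_j$ and $md_j\le|I_j|<2md_j$.

**Lemma A.2.** *Every home is a central interval or a search interval. If $I_j$ is visited, then every interval near $\lambda_j$ belongs to $\mathcal S$.*

*Proof.* We have $\delta\le|I_j|\le2^m$. If $I_j$ has $0$ as an endpoint, it is central. Otherwise it lies in a band, because $|\omega_j|\le1$. It is then central if $|I_j|\ge\Omega/16$ and a search interval if not.

Every interval of length at most $2^m$ that contains a visited interval is visited. Indeed, the search visits parents before children, its initial intervals are central, and the inequality $|y_I|\le32|I|$ passes to parents.

Let $J$ be near $\lambda_j$, so that $d_j\le4|J|$ and $|\omega_j-y_J|\le4|J|$. If $|J|\le|I_j|$, then $|J|\ge|I_j|/(8m)$, and step 3 applies with $I=I_j$. Otherwise it applies with the interval of length $|J|$ that contains $I_j$. ∎

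### A.2. Proof of Theorem 4.1

The absolute constants $c_1,c_2,C_3$ below are chosen first, then $C_1$, and finally $C_0$. We repeatedly use the fact that, for large $C_0$, the quantity $2^{cm}$ exceeds any given fixed power of $mr\chi/(\delta\varepsilon\eta p)$.

**Step 1: Localization.** Give mode $j$ the weight $w_j=\sigma_j^2/(2d_j)$, and put $S^2=\sum_jw_j$. We may assume that $S>0$. Define
$$H^I=\sum_{\lambda_j\text{ near }I}\rho_jv_j,\qquad X_I=\|H^I\|_I^2,\qquad W_I=\sum_{\lambda_j\text{ near }I}\sigma_j^2\|v_j\|_I^2.$$
Let $\mathcal U$ be the collection of intervals near at least one eigenvalue. Their lengths lie in $[\delta/4,2^m]$, so there are at most $2m$ different lengths, and $|\mathcal U|\le C(m+1/\delta)$. By Lemma 2.2, each $R\in\mathcal R_r$ has a collection $\mathcal A\subseteq\mathcal U$ with
$$|\mathcal A|\le Crm,\qquad\|R\|_{\mathcal U\setminus\mathcal A}\le2^{-m}\|R\|.\tag{A.1}$$

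Each of the following events fails with probability at most $p/8$:
$$\sum_I\|H-H^I\|_I^2\le2^{-m/2}S^2,\tag{A.2}$$
$$2^{-m/100}S\le\|H\|\le2^{m/100}S,\tag{A.3}$$
$$X_I\le mW_I\quad\text{for all }I\in\mathcal U.\tag{A.4}$$
For (A.2), Lemmas 2.1(c) and A.1(a) bound the expectation of the sum by $Cm2^{-m}S^2$. The other two follow from Lemma A.1(b), with a union bound for (A.4). We impose three more events below, each with failure probability at most $p/8$, and work on the intersection of all six.

A mode near a search interval in a band of length $\Omega$ satisfies
$$\tfrac34\Omega\le|\omega_j|\le|\lambda_j|\le\tfrac94\Omega,\tag{A.5}$$
and $\omega_j$ has the sign of the band. Thus Lemma A.1(c) applies to $X_I$ for every search interval with $W_I>0$.

**Step 2: A threshold controlled by the optimal error.** For noncentral $I$, let $w(I)$ be the total weight of the modes with home $I$. For central $I$, put $w(I)=0$. Set
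$$s=\frac{c_1p}{\chi^2},\qquad k=\frac{C_3rm^3}{s\varepsilon^2},\qquad\tau_0=2^{-m/4}S^2,\qquad\nu(\tau)=\sum_I\min\{1,w(I)/\tau\}.$$
Let $\tau$ be the least number with $\tau\ge\tau_0$ and $\nu(\tau)\le k$. It does not depend on $\mathbf c$. Call a noncentral home *heavy* if $w(I)>\tau$ and *light* otherwise. There are at most $k$ heavy homes, and the light homes have total weight at most $k\tau$. We claim that
$$rm^3\tau\le\frac{16\varepsilon^2}{C_3}e_r(H)^2+rm^3\tau_0.\tag{A.6}$$

This is trivial if $\tau=\tau_0$. Otherwise $\nu(\tau)=k$ by continuity. Lemma 2.1(b) gives $W_I\ge c\,w(I)$. So if $w(I)>0$, Lemma A.1(c) gives
$$\mathbb P(X_I\le s\,w(I))\le C\chi^2s\le p/16$$
for small $c_1$. By Markov's inequality, with probability at least $1-p/8$, the intervals with $X_I>s\,w(I)$ contribute at least half of $\nu(\tau)$. On this event,
$$\sum_I\min\{X_I,s\tau\}\ge sk\tau/2.$$

In computing $e_r(H)$ we may assume that $\|R\|\le2\|H\|$. Take $\mathcal A$ from (A.1). For large $C_3$ we have $|\mathcal A|\le k/4$, so $\sum_{I\in\mathcal U\setminus\mathcal A}X_I\ge sk\tau/4$. Hence
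$$\|H-R\|\ge\|H-R\|_{\mathcal U\setminus\mathcal A}\ge\tfrac12\sqrt{sk\tau}-2^{-m/4}S-2^{1-m}\|H\|\ge\tfrac14\sqrt{sk\tau}.$$
The last inequality uses (A.3) and $\sqrt{sk\tau}\ge2^{-m/8}S$. This proves (A.6).

**Step 3: Heavy homes are rarely obscured.** For a band $B$ of length $\Omega$, let $d_B$ be the smallest $d_j$ among modes with $\frac34\Omega\le|\lambda_j|\le\frac94\Omega$. If there is no such mode, the band contains no noncentral home and can be ignored. For a search interval $I\subset B$, set
$$\theta=\frac{c_2srm}k,\qquad t_I=\frac{\theta\tau md_B}{|I|}.$$
Call $I$ *dim* if $X_I\le9t_I$.

Let $\bar w(I)$ be the total weight of the heavy homes contained in $I$. Their modes are near $I$, and $\sigma_j^2=2d_jw_j$, so Lemma 2.1(b) gives $W_I\ge cmd_B\bar w(I)/|I|$. If $\bar w(I)>0$, Lemma A.1(c) gives
$$\mathbb P(I\text{ is dim})\le C\chi^2\theta\tau/\bar w(I).$$
At most $km$ search intervals have $\bar w(I)>0$. The expectation of $\sum_{I\text{ dim}}\bar w(I)$ is therefore at most $C\chi^2\theta\tau km=Cc_1c_2\,p\,rm^2\tau$. For small $c_2$, with probability at least $1-p/8$,
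$$\sum_{I\text{ dim}}\bar w(I)\le rm^2\tau.\tag{A.7}$$

**Step 4: Few intervals compete.** Call a search interval *crowded* if $|I|<\Omega/K$. Only crowded intervals can be discarded, since at any other level the band has at most $K$ intervals. Call a crowded interval *bright* if $X_I>t_I$.

Let $\lambda_j$ be near a crowded interval $I\subset B$ of length $h$. Then $d_j\le4h<4\Omega/K$ and $|I_j|<8mh$. Since $K\ge512m$, (A.5) shows that $I_j$ is not central. Moreover $d_B\ge\frac34\zeta\Omega$, so (1.1) gives
$$d_j\le\kappa_*d_B,\qquad\kappa_*=\min\{\kappa,\ 6/(K\zeta)\}.$$
If $\kappa_*<1$, there is no such mode and no interval is bright. Assume that $\kappa_*\ge1$. Markov's inequality and Lemma 2.1(a) give
$$\mathbb P(I\text{ is bright})\le\frac{W_I}{t_I}\le\frac{2\kappa_*}{\theta\tau}\sum_{\lambda_j\text{ near }I}w_j.\tag{A.8}$$

Fix $h$ and consider all bands together. Each heavy home accounts for at most $8m+9$ intervals of length $h$ near one of its modes, because its length must then be less than $8mh$. The remaining crowded intervals are near only modes with light homes. For these, the bounds (A.8) sum to at most $18\kappa_*k/\theta$.

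There are at most $m$ lengths, and $1/\theta\ge m$. The expected number of bright intervals is therefore at most $C\kappa_*mk/\theta$. With probability at least $1-p/8$, their number is at most $\kappa_*\Lambda$, where
$$\Lambda=\frac{Cmk}{\theta p}\le\frac{C\chi^6m^6r}{(\varepsilon p)^4}\le\frac{\Gamma r}6$$
for large $C_1$. By (4.1), either $K\ge\kappa\Lambda$ or $K^2\ge6\Lambda/\zeta$. In both cases $\kappa_*\Lambda\le K$, so at most $K$ intervals are bright.

**Step 5: The search misses little heavy weight.** By Lemma 2.3, (A.2), and (A.3), the score of a listed interval differs from $\sqrt{X_I}$ by at most
$$2^{-m}\|H\|+2^{-m/4}S\le\sqrt{\theta\delta\tau_0}\le\sqrt{t_I}.$$
Suppose a listed crowded interval $I$ is not dim. Its score then exceeds $2\sqrt{t_I}$. All intervals on its list have the same threshold, so every one with at least that score is bright. There are at most $K$ of them, including $I$, and hence $I$ is kept.

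Thus every discarded interval is dim. Every unvisited heavy home lies in a discarded interval. By (A.7), the unvisited heavy homes have total weight at most $rm^2\tau$.

**Step 6: The unexplored boxes.** Let $J\in\mathcal U\setminus\mathcal S$. By Lemma A.2, every mode near $J$ has an unvisited home, which is therefore noncentral. Split $W_J=W_J^{\rm light}+W_J^{\rm heavy}$ according to these homes. Step 5 and (2.1) give
$$\sum_{J\in\mathcal U\setminus\mathcal S}W_J^{\rm heavy}\le rm^2\tau.$$

By (2.1) and Lemma 2.1(a), a light home of length $h$ contributes at most $\tau\min\{1,2h/|J|\}$ to $W_J^{\rm light}$. At most $8|J|/h+2$ homes of that length contain the frequency of a mode near $J$. Summing over at most $m$ lengths gives $W_J^{\rm light}\le18m\tau$.

Now take any $R\in\mathcal R_r$ and its collection $\mathcal A$ from (A.1). By (A.4),
$$\sum_{J\in\mathcal A\setminus\mathcal S}X_J\le m\big(18m\tau|\mathcal A|+rm^2\tau\big)\le C_4rm^3\tau,$$
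where $C_4$ does not depend on $C_3$. Choose $C_3\ge1024\,C_4$. Then (A.2), (A.3), and (A.6) yield
$$\|H\|_{\mathcal A\setminus\mathcal S}\le\tfrac\varepsilon8e_r(H)+\sqrt{C_4rm^3}\,2^{-m/8}S+2^{-m/4}S\le\tfrac\varepsilon8e_r(H)+\alpha.$$

Finally, $H^I=0$ outside $\mathcal U$, so $\|H\|_{\mathcal U^c}\le2^{-m/4}S$. Splitting $\mathcal S^c\setminus\mathcal A$ into its parts inside and outside $\mathcal U$ and using (A.1), we obtain
$$|\langle H,R\rangle_{\mathcal S^c\setminus\mathcal A}|\le\big(2^{-m}\|H\|+2^{-m/4}S\big)\|R\|\le\alpha\|R\|.\qquad∎$$

### A.3. Proof of Proposition 5.1

*(a)* The entries of a model of McMillan degree at most $r$ have a common denominator of degree at most $r$. Lemmas 2.2 and 2.3 therefore apply entrywise, with one common collection of exceptional intervals.

If there are $n_o$ outputs, let $\sigma_j$ be $\sqrt{n_o}\,\|\mathbf V\|_2$ times the norm of row $j$ of $\mathbf V^{-1}\mathbf B$. Lemma A.1 holds for $F=\sum_j\rho_j\otimes f_j$ with the matrix residues $\rho_j$, because its covariance comparisons apply to each of the independent rows of $\mathbf C$. The rest of the proof is unchanged.

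*(b)* Each summand has the form $g_j(b_jv_j+\bar b_jv_j')$, where $v_j$ and $v_j'$ have conjugate poles and $b_j$ is deterministic. Assign $\sigma=\sqrt2|b_j|$ to both poles. Then $\mathbb E\|F\|^2\le W$ always, and $\mathbb E\|F\|^2=W/2$ in the setting of Lemma A.1(c). Since $|\langle v_j,v_j'\rangle|=\zeta_j\|v_j\|^2$, we also have $\mathbb E\|H\|^2\ge S^2/4$.

All uses of Lemma A.1(a) and (b) thus remain valid with $\chi=2$. Part (c) is replaced by the bound $\mathbb P(\|F\|^2\le tW)\le C\sqrt t$. It was used only in Steps 2 and 3.

In Step 2, take $s=c_1p^2$. In Step 3, take $\theta=c_2p^2r/k^2$, and put $w_*=rm^2\tau$. Now $\mathbb P(I\text{ is dim})\le C\sqrt{\theta\tau/\bar w(I)}$, so
$$\mathbb E\sum_{I\text{ dim}}\min\{\bar w(I),w_*\}\le Ckm\sqrt{\theta\tau w_*}=C\sqrt{c_2}\,p\,w_*.$$
With probability at least $1-p/8$, this sum is less than $w_*$. Then no term is truncated, and (A.7) holds.

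Step 4 now gives $\Lambda\le Cr^2m^{10}\varepsilon^{-6}p^{-9}$. It suffices to take
$$K=\big\lceil Cm^{10}\varepsilon^{-6}p^{-9}\min\{\kappa r^2,\ r/\sqrt\zeta\}\big\rceil.$$
The remaining steps are unchanged, and $N\le CKL^4$. ∎
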